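# When Does a Fixed Iteration Number Suffice for Sub-Optimal Moving Horizon Estimation under Bounded Inputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-optimal moving horizon estimation (MHE) runs $K$ solver iterations per sample, starting from the previous solution. We ask which linear plants with bounded inputs can be stabilized globally in this way, when the controller is a continuous static feedback and the solver is known only through its contraction factor. We consider stabilizable and detectable plants with invertible system matrix $A$, unconstrained states and outputs, and a sufficiently long horizon. Some finite $K$ and some controller guarantee global input-to-state stability (ISS) for small disturbances if and only if $\sup_t\|A^{t+1}-A^t\|<\infty$. Thus the double integrator qualifies and the triple integrator does not. With a cold start, the condition is $\sup_t\|A^t\|<\infty$. For the remaining plants of spectral radius one, a guarantee on a ball of radius $r$ takes $\Theta(\log r)$ iterations of a linearly convergent solver.

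## I. Introduction

MHE solves a constrained least-squares problem at every sample, and in real time the solver must often be stopped early. Estimator stability can then be retained for any iteration number by building on an auxiliary observer [2]–[4]. Practical stability is available when the solver runs until a tolerance is met [5].

Yang, Manzie and Pu [1] study a simpler scheme, which restarts the solver at its previous output and performs exactly $K$ iterations. The estimation error then depends on the motion of the plant, so estimator and controller must be analyzed together. Following work on sub-optimal predictive control [6], they give small-gain conditions on $K$ for closed-loop ISS. These apply to every solver with a given contraction factor.

We ask which plants admit *any* guarantee of this kind, whatever the controller and the method of proof. With bounded inputs and exact state information, every stabilizable plant with $\rho(A)\le1$ can be stabilized globally [8], [9]. One might expect a large enough $K$ to recover this class. We show that it does not, and determine the class that is recovered. For invertible $A$, unconstrained states and outputs, continuous static feedback and small disturbances, we prove the following.

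- A finite $K$ can guarantee global ISS exactly when $A^{t+1}-A^t$ is bounded. With a cold start, $A^t$ itself must be bounded (Theorem 1).
- For all other plants with $\rho(A)\le1$, the required iteration number grows logarithmically with the size of the initial state (Theorem 2).
- In this setting, the conditions of [1] can hold only if $A^t$ is bounded (Corollary 1). The positive part of Theorem 1 therefore covers plants that those conditions cannot.

The main difficulty is to exclude all controllers. The classical obstructions for integrator chains concern saturated *linear* feedback [10]–[12]. Freeman's example [13] covers all continuous static feedbacks, but for a specially constructed nonlinear plant. Proposition 2 treats every continuous bounded feedback on a linear plant, under measurement errors that are an arbitrarily small fraction of the state increment. To our knowledge, no such result was available.

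Its proof tracks the volume of reachable sets, as in data-rate theorems [14]. Here, however, the critical dynamics preserve volume, so all growth must come from the disturbance. We also use randomly shifted grids, in the spirit of [15], and the observation, familiar from amenable groups, that polynomial volume growth forces small boundaries. The stabilizing controller is the saturation cascade of [8], [9], with its first stage adapted to the warm start.

**Notations:** Norms are Euclidean or induced, $\|x\|_P^2=x^\top Px$, and $\|\mathbf w\|=\sup_t\|w_t\|$. The spectral radius is $\rho(\cdot)$ and Lebesgue measure is $\operatorname{vol}$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of time, of the solver accuracy and of the trajectory.

## II. Controller and MHE Formulation

### A. Plant with Bounded Feedback

Consider
$$x_{t+1}=Ax_t+Bu_t+w^1_t,\qquad y_t=Cx_t+w^2_t,\tag{1}$$
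with $x_t\in\mathbb R^n$, $u_t\in\mathcal U$ and $w_t=(w^1_t,w^2_t)\in\mathcal W$. A *controller* is a continuous map $\pi:\mathbb R^n\to\mathcal U$. It is applied as $u_t=\pi(\hat x_t)$, where the estimate $\hat x_t$ has error $e_t=\hat x_t-x_t$.

**Assumption 1.** $A$ is invertible and $(A,B)$ is stabilizable. States and outputs are unconstrained. The set $\mathcal U$ is compact, $\mathcal W$ is closed and convex, and both are neighborhoods of the origin.

Invertibility holds for every zero-order-hold discretization.

**Assumption 2.** The weights $P,Q,R\succ0$, the discount $\eta\in(0,1)$ and the horizon $M$ satisfy $2\eta^M<1$ and, for all $x$ and $w$,
$$\|Ax+w^1\|_P^2\le\eta\|x\|_P^2+\|w\|_Q^2+\|Cx+w^2\|_R^2.\tag{2}$$

Inequality (2) is the detectability condition of [1], [7]. The horizon condition is weaker than the condition $6\eta^M<1$ needed in [1].

### B. Sub-Optimal Moving Horizon Estimation

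Let $M_t=\min(M,t)$. The decision vector $z$ consists of $\hat x_{t-M_t|t}$, followed by the pairs $(\hat w_{i|t},\hat y_{i|t})$ for $t-M_t\le i<t$. It is *feasible* if it describes a trajectory of (1) with the applied inputs and with $\hat w_{i|t}\in\mathcal W$. As in [1], the cost is
$$\|z-\tilde z_t\|_{H_t}^2=2\eta^{M_t}\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|_P^2+\sum_{j=1}^{M_t}\eta^{j-1}\big(2\|\hat w_{t-j|t}\|_Q^2+\|\hat y_{t-j|t}-y_{t-j}\|_R^2\big).$$
Let $z_t^*$ be the feasible minimizer and $\hat x_t^*$ the final state of its trajectory.

**Assumption 3.** From the initial point $z_t^0$, the solver returns after $K$ iterations a feasible $z_t$ with
$$\epsilon_t:=\|z_t-z_t^*\|\le\phi\,\|z_t^0-z_t^*\|,\qquad \phi=\phi(K)\in(0,1).\tag{3}$$

As in [1], nothing more is known about the solver's accuracy.

## III. Sub-Optimal MHE with Bounded Feedback

We first bound the estimation error. We then construct a stabilizing controller for one class of plants and divergent trajectories for the other. Propositions 1–3 are proved in the Appendix.

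### A. The Scheme

Fix $\theta=1$ for the warm start of [1], or $\theta=0$ for a cold start, and put
$$D:=A-\theta I.$$

> **Algorithm 1.** Given $\hat x_0$, set $z_0=\hat x_0$ and $\epsilon_0=0$, and apply $\pi(\hat x_0)$. For $t=1,2,\dots$:
> 1. Set $z_t^0=\theta z_{t-1}$, padded with zeros if $t\le M$.
> 2. Obtain a feasible $z_t$ satisfying (3).
> 3. Let $\hat x_t$ be the final state of the trajectory $z_t$, and apply $\pi(\hat x_t)$.

A *run* is any closed-loop trajectory consistent with these steps. Put $r_0=\|x_0\|+\|\hat x_0\|$. Throughout, $\delta>0$ is the radius of a ball about the origin contained in $\mathcal W$.

For $r\in(0,\infty]$, the loop is *$(\delta,r)$-ISS* if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ such that
$$\|x_t\|+\|e_t\|+\epsilon_t\le\beta(r_0,t)+\chi(\|\mathbf w\|)$$
for all runs with $r_0\le r$ and $\|\mathbf w\|\le\delta$.

### B. A Bound on the Estimation Error

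**Lemma 1.** Under Assumptions 1–3, there are $\lambda\in(0,1)$ and $\phi_0>0$ such that, for $\phi\le\phi_0$, every run satisfies
$$\|e_t\|+\epsilon_t\lesssim\lambda^tr_0+\|\mathbf w\|+\phi\max_{j<t}\lambda^{t-j}\big(\|Dx_j\|+\|u_j\|\big).\tag{4}$$

*Proof.* Let $z_t^\circ$ describe the true trajectory. The point $z_t^*$ is the $H_t$-projection of $\tilde z_t$ onto a closed convex set containing $z_t^\circ$. Iterating (2), and using that projections are nonexpansive, gives
$$\|\hat x_t^*-x_t\|_P^2\le\|z_t^*-z_t^\circ\|_{H_t}^2\le2\eta^{M_t}\|e_{t-M_t}\|_P^2+2\sum_{j=1}^{M_t}\eta^{j-1}\|w_{t-j}\|_Q^2.\tag{5}$$
Also $\|\hat x_t-\hat x_t^*\|\lesssim\epsilon_t$. For $t\le M$ we have
$$\|z_t^0\|+\|z_t^*\|\lesssim\epsilon_{t-1}+r_0+\|\mathbf w\|+\max_{j<t}\|u_j\|,$$
so (3) and (5) give (4) at these times. For $t>M$,
$$\epsilon_t\le\phi\big(\epsilon_{t-1}+\|z_{t-1}^*-z_{t-1}^\circ\|+\|\theta z_{t-1}^\circ-z_t^\circ\|+\|z_t^\circ-z_t^*\|\big).$$
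Bound the third term using $x_{j+1}-\theta x_j=Dx_j+Bu_j+w_j^1$. Then $m_t=\|e_t\|_P+\epsilon_t$ satisfies
$$m_t\le\big(\sqrt{2\eta^M}+c\phi\big)\max_jm_j+c\|\mathbf w\|+c\phi\max_j(\|Dx_j\|+\|u_j\|),$$
with maxima over $t-M-1\le j<t$. Choose $\lambda$ and $\phi_0$ with $\sqrt{2\eta^M}+c\phi_0<\lambda^{M+1}$. The right side of (4) at any such $j$ is at most $\lambda^{-M-1}$ times its value at $t$. Hence (4) follows by induction. ∎

### C. A Stabilizing Controller

**Proposition 1.** Let Assumptions 1–3 hold and $\rho(A)\le1$. There are a Lipschitz controller and constants $\delta_0,\phi_1,c_1>0$ with the following properties.

(a) If $\sup_t\|A^tD\|<\infty$ and $\phi\le\phi_1$, the loop is $(\delta_0,\infty)$-ISS.

(b) If $r\ge2$ and $\phi\le r^{-c_1}$, the loop is $(\delta_0,r)$-ISS.

### D. Divergence under Every Controller

The next statement does not involve MHE.

**Proposition 2.** Let Assumption 1 hold, with $\rho(A)\le1$ and $\sup_t\|A^tD\|=\infty$. Fix $\delta>0$ and put $\gamma=1/(1000n^2)$. There are $c$ and $T_*$ such that, for every controller $\pi$ and every integer $T\ge T_*$, the system
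$$x_{t+1}=Ax_t+B\pi(x_t+e_t)+w_t^1,\qquad t\ge T,$$
has a solution with $\|x_T\|\le cT^n$ and, for all $t\ge T$,
$$\|w_t^1\|\le\delta,\qquad\|e_t\|\le ct^{-\gamma}\|Dx_t\|,\qquad\|Dx_t\|\ge t^{2\gamma}/c.$$

Such errors can be produced within the tolerance (3), even from a perfect initial estimate.

**Proposition 3.** Let Assumptions 1–3 hold, with $\rho(A)\le1$ and $\sup_t\|A^tD\|=\infty$. For each $\delta$ there is $c_2$ such that, for every controller and every $\phi\in(0,1)$, some run satisfies
$$\hat x_0=x_0,\qquad r_0\le c_2\phi^{-1000n^3},\qquad\|\mathbf w\|\le\delta,\qquad\|x_t\|\to\infty.$$

### E. Stability of the Closed Loop

**Theorem 1.** Let Assumptions 1–3 hold. There exist $\phi>0$, $\delta>0$ and a controller making the loop $(\delta,\infty)$-ISS if and only if
$$\sup_{t\ge0}\|A^{t+1}-\theta A^t\|<\infty.\tag{6}$$
For the warm start, (6) means that $\rho(A)\le1$, the Jordan blocks at $1$ have size at most two, and all other blocks on the unit circle have size one.

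*Proof.* If $\rho(A)>1$, then (6) fails, and a large unstable component diverges under any bounded input. If $\rho(A)\le1$, apply Propositions 1(a) and 3. The last assertion holds because $A-I$ is invertible on blocks at eigenvalues other than $1$, and shortens each Jordan chain at $1$ by one. ∎

**Theorem 2.** Let Assumptions 1–3 hold, let $\rho(A)\le1$, and suppose (6) fails. Fix $\delta\le\delta_0$. Let $\phi^*(r)$ be the supremum of the $\phi$ for which some controller makes the loop $(\delta,r)$-ISS. Then
$$r^{-c_1}\le\phi^*(r)\le(c_2/r)^{1/(1000n^3)},\qquad r\ge2.$$
In particular, if $\phi(K)=q^K$ with $q\in(0,1)$, the least sufficient $K$ is $\Theta(\log r)$ as $r\to\infty$.

*Proof.* Apply Propositions 1(b) and 3. ∎

**Corollary 1.** Let Assumption 1 hold. Suppose a controller satisfies
$$\|x_t\|\le\beta(\|x_0\|,t)+k\max_{j\le t}\|e_j\|+\chi(\|\mathbf w\|)$$
for all errors and all small disturbances, where $k$ is a constant. Then $\sup_t\|A^t\|<\infty$.

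*Proof.* As above, $\rho(A)\le1$. If $A^t$ is unbounded, apply Proposition 2 with $\theta=0$ and $T$ so large that $k\|e_t\|\le\|x_t\|/2$. The assumed estimate then makes a divergent solution bounded, a contradiction. ∎

The first small-gain condition of [1, Theorem 1] forces such a linear gain $k$.

**Remark 1.** For $\theta=1$ and $\phi=q^K$, the run in Proposition 3 can be generated by a single time-invariant iteration map, as required in [1]. Add small measurement noise after time $M$ so that the problem data never repeat. This does not affect the proof. For the data at time $t>M$, let the iterates following $z_t^0$ be $z_t^*+q^{k-K}(z_t-z_t^*)$ for $k\ge1$. Send all other arguments to the minimizer. Every step is feasible and contracts by at least the factor $q$.

**Remark 2.** The obstruction comes from not shifting the previous solution. Suppose that Step 1 instead appends the model prediction with $\hat w=0$ and, for $t>M$, drops the oldest stage. Then
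$$\|z_t^0-z_t^\circ\|\lesssim\|z_{t-1}-z_{t-1}^\circ\|+\|\mathbf w\|,$$
so (4) holds without its last term. The proof of Proposition 1 then gives global ISS with a fixed $K$ whenever $\rho(A)\le1$.

## IV. Case Study with Integrators and Oscillators

The table gives the iteration number needed to guarantee ISS on a ball of radius $r$, when $\phi(K)=q^K$ and Assumptions 1–3 hold. Its entries follow from Theorems 1 and 2 and Remark 2.

| Modes on the unit circle | Cold start | Warm start of [1] | Shifted start |
|---|---|---|---|
| Single integrators and simple oscillators | $O(1)$ | $O(1)$ | $O(1)$ |
| Double integrators, possibly with the above | $\Theta(\log r)$ | $O(1)$ | $O(1)$ |
| A chain of three or more integrators | $\Theta(\log r)$ | $\Theta(\log r)$ | $O(1)$ |
| Two identical oscillators in cascade | $\Theta(\log r)$ | $\Theta(\log r)$ | $O(1)$ |

The intuition is that the warm start blurs every coordinate by a fraction of the state increment. For a double integrator, the increment is essentially the velocity. The velocity therefore stays visible and can be damped. For a triple integrator, an acceleration of size $s$ typically comes with a velocity of size $s^2$. The blur $\phi s^2$ hides the acceleration once $s\gg1/\phi$, except during brief passages through low velocity. Proposition 2 shows that no controller can exploit these passages enough to offset the disturbance.

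## V. Conclusion

For invertible plants with bounded inputs and unconstrained states, the Jordan structure on the unit circle decides whether a fixed iteration number can guarantee global ISS. Reusing the previous solution gains exactly one integrator per chain over a cold start.

The negative results concern guarantees over all solvers with a given contraction factor, and a controller tailored to one known solver may do better. They also use persistent, though arbitrarily small, disturbances. The disturbance-free classification and the sharp exponent in Theorem 2 are not determined here.

## VI. Appendix

### Proof of Proposition 1

**Step 1: One saturated loop.** Let $O$ be orthogonal of size at most $n$, with $(O,G)$ controllable. Put $F=-G^\top O/\|G\|^2$ and $\sigma_\mu(s)=s/\max(1,\|s\|/\mu)$. Consider
$$s^+=Os+GF\sigma_\mu(s+e)+d,\qquad\|d\|\le c_0\mu,\quad\|e\|\le c_0\max(\mu,\|s\|).\tag{7}$$
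We claim that, for small $c_0>0$, we have $\|s\|\le\mu/2$ at all times after a number of steps $\lesssim1+\|s_0\|/\mu$.

By scaling, take $\mu=1$. Let $f$ be the map (7) with $e=d=0$. With $\nu=G^\top Os$ and $g=\|G\|^{-2}/\max(1,\|s\|)$,
$$f(s)=Os-gG\nu,\qquad\|f(s)\|^2\le\|s\|^2-g\|\nu\|^2.$$
Along an orbit of $f$, the gains $g_j$ are nondecreasing and bounded. Observability of $(O,G^\top O)$ gives $\|s_0\|^2\lesssim\sum_{j<n}\|\nu_j\|^2$. Therefore
$$\|f^n(s)\|\le\|s\|-c\min(1,\|s\|)$$
for some $c>0$. In particular, $O+GF$ is Schur stable.

The function $V(s)=\sum_{j<n}\|f^j(s)\|$ is Lipschitz, and $\|s\|\le V(s)\le n\|s\|$. Since $\|\sigma_1(s+e)-\sigma_1(s)\|\le2\|e\|/\max(1,\|s\|)$, solutions of (7) satisfy
$$V(s^+)\le V(s)-c\min(1,\|s\|)+c'c_0.$$
For small $c_0$, $V$ drops by a fixed amount when $\|s\|\ge1/(4n)$, and $V(s^+)\le1/2$ otherwise. This proves the claim.

**Step 2: The cascade.** Set $A_0=A$. While $A_{i-1}$ has an eigenvalue on the unit circle, choose a nonzero surjective $\Lambda_i$ with $\Lambda_iA_{i-1}=O_i\Lambda_i$ and $O_i$ orthogonal. A left eigenvector provides one. Stabilizability makes $(O_i,\Lambda_iB)$ controllable. Take $F_i$ from Step 1 and put $A_i=A_{i-1}+BF_i\Lambda_i$.

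Each stage moves the eigenvalues of $O_i$ into the open unit disc and keeps the others. Hence some $A_m$ is Schur stable. Define
$$\pi(x)=\sum_{i=1}^mF_i\sigma_{\mu_i}(\Lambda_ix).$$
If $m=0$, take $\pi=0$ and $\Lambda_1=0$.

In case (a) we make a particular first choice. Let $\Pi$ be the spectral projection of $A$ for the unit circle. On the range of $D\Pi$, the matrix $A$ is power bounded with spectrum on the circle, so it is orthogonal in a suitable basis. If $D\Pi\ne0$, let $\Lambda_1$ be $D\Pi$ written in that basis. Whether or not $D\Pi=0$,
$$\|Dx\|\lesssim\|\Lambda_1x\|+\|(I-\Pi)x\|.\tag{8}$$

When the terms $j<i$ of $\pi$ are unsaturated, $s=\Lambda_ix$ obeys the recursion in (7), with error $\Lambda_ie_t$ and
$$\|d\|\lesssim\sum_{j>i}\mu_j+\|w_t\|+\|e_t\|.$$
The last term is absent for $i=1$. Choose $1\ge\mu_1\gg\dots\gg\mu_m\gg\delta_1>0$, with $\pi$ taking values in $\mathcal U$.

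Apply Step 1 successively. Each stage takes time linear in the current state norm, during which the state grows at most polynomially. After the last stage, the dynamics are linear and stable. For $\|\mathbf w\|\le\delta_1$ and a fixed exponent $k$, we obtain two properties.

- **(P1)** If $\|e_t\|\le\delta_1(1+\|\Lambda_1x_t\|)$ for $t\ge t_0$, then $\|\Lambda_1x_t\|\le1$ at all times after a delay $\lesssim1+\|x_{t_0}\|$.
- **(P2)** If $\|e_j\|\le\delta_1$ for $t_0\le j<t$, then $\|x_t\|\le(2+\|x_{t_0}\|)^k$. If also $t-t_0\ge(2+\|x_{t_0}\|)^k$, then $\|\Lambda_ix_t\|\le\mu_i/2$ for all $i$.

**Step 3: Saturation ends.** Increase $\lambda<1$ in (4) so that it exceeds $\rho(A_m)$ and $\rho(A(I-\Pi))$. Take $\delta_0\le\delta_1$ small.

In case (a), $\|(I-\Pi)x_t\|\lesssim\lambda^tr_0+1$, and $\|\Lambda_1x_t\|$ changes by a bounded amount per step. Thus (4) and (8) give
$$\|e_t\|\lesssim\lambda^tr_0+\delta_0+\phi(1+\|\Lambda_1x_t\|).$$
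For small $\delta_0$ and $\phi_1$, (P1) eventually applies. The same bound then gives $\|e_t\|\le\delta_1$, so (P2) applies.

In case (b), choose $t_0\lesssim\log r$ so that the first two terms of (4) contribute at most $\delta_1/2$ for $t\ge t_0$. Suppose $\|e_j\|\le\delta_1$ for $t_0\le j<t$. Polynomial growth up to $t_0$, followed by (P2), bounds $\|x_j\|$ for all $j\le t$ by a fixed power of $r$. For large $c_1$, (4) then gives $\|e_t\|\le\delta_1$. By induction, this holds for all $t\ge t_0$.

In both cases, $\pi$ is unsaturated from some time $t_1$ on, and $t_1$ is bounded on bounded sets of admissible initial conditions.

**Step 4: The ISS estimate.** Put $\xi_t=\|x_t\|+\|e_t\|+\epsilon_t$. There is $J\ge r_0$, bounded on the same sets, with $\xi_t\le J\lambda^t$ for $t\le t_1$. Let $b_t=J\lambda^t+\|\mathbf w\|$.

Suppose $t>t_1$ and $\xi_j\le k_1b_j$ for all $j<t$. Since $\|u_j\|\lesssim\xi_j$, (4) gives $\|e_j\|+\epsilon_j\lesssim(1+\phi k_1)b_j$ for $j\le t$. From time $t_1$ on, $\|x_{j+1}-A_mx_j\|\lesssim\|e_j\|+\|w_j\|$. Hence $\xi_t\le c(1+\phi k_1)b_t$ for a fixed $c\ge1$. The induction closes with $k_1=2c$ and $\phi\le1/k_1$.

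For small $r_0$ and $\delta_0$, the same induction works with $t_1=0$ and $J=2r_0$, because its conclusion keeps $\pi$ unsaturated. Thus $J$ is bounded by a $\mathcal K$ function of $r_0$, which proves ISS. ∎

### Proof of Proposition 2

Throughout, $T$ is large, and no constant depends on $T$ or $\pi$.

**Step 1: Reduction.** A change of coordinates affects only $c$ and $\delta$, so let $A$ be in real Jordan form. Start the stable component at zero, so that it stays bounded. Let the corresponding component of $e_t$ cancel it. This adds a bounded amount to $\|e_t\|$, which is harmless because $t^{-\gamma}\|Dx_t\|$ will be large.

We may therefore assume that all eigenvalues have modulus one. Then $A$ preserves volume. We again call the dimension $n$, and use only $\gamma\le1/(1000n^2)$.

Let $n_1$ be the algebraic multiplicity of $\theta$ as an eigenvalue of $A$. Since $A^tD$ is unbounded, one of two cases holds.

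- **Case A:** There is a Jordan block of size at least two at some $\zeta\ne\theta$. Then $n\ge n_1+2$.
- **Case B:** We have $\theta=1$, and there is a block of size at least three at $\zeta=1$.

Let $a$ and $v$ be the last and next-to-last coordinate functionals of this block, complex valued if $\zeta\notin\mathbb R$. Both vanish on $\ker D$. Thus
$$aA=\zeta a,\qquad vA=\zeta v+a,\qquad|a(x)|+|v(x)|\lesssim\|Dx\|.\tag{9}$$

Call a step $x\mapsto Ax+B\pi(x+e)+w$ at time $t$ *admissible* if
$$\|Dx\|\ge t^{2\gamma},\qquad\|e\|\le t^{-\gamma}\|Dx\|,\qquad\|w\|\le\delta.$$
Call it *quiet* if, in addition, $w=0$ and $\|e\|\le t^{-\gamma}\|Dx\|/2$.

In each block of size $k$, give the coordinates heights $h_i=k,k-1,\dots,1$, starting with the eigenvector. The two real coordinates of a complex pair share a height. Let
$$\Omega_T=\{x:|x_i|\le T^{h_i}\text{ for all }i\},$$
and let $\Omega_{t+1}$ be the set of admissible successors of $\Omega_t$. These sets are compact. Put $V_t=\operatorname{vol}\Omega_t$.

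It suffices to prove that $V_t>0$ for all $t$. The conditions on a step are closed, so compactness then yields an infinite admissible path.

On $\Omega_t$ we have $|x_i|\lesssim t^{h_i}$. The coordinates spanning $\ker D$ have heights summing to $n_1$, and the other coordinates are $\lesssim\|Dx\|$. In both cases $\sum_ih_i\ge n_1+3$. Hence
$$V_T\ge T^{n_1+3},\qquad\operatorname{vol}\big(\Omega_t\cap\{\|Dx\|\le b\}\big)\lesssim t^{n_1}b^n\quad(b\ge1).\tag{10}$$

**Step 2: Quiet steps lose little volume.** Let $\omega_t(x)=\min(1,t^{2\gamma}/\|Dx\|)$. We claim that the quiet successors of a compact set $S$ have volume at least
$$\operatorname{vol}S-\int_S\omega_t.\tag{11}$$

Choose $s$ uniformly in $[0,1)$ and form the layers $2^{j+s}\le\|Dx\|<2^{j+1+s}$, $j\in\mathbb Z$. Cut layer $j$ into cells by a cubic grid of side $t^{-\gamma}2^j/\sqrt n$, with an independent uniform shift. Let each $x$ report the center of its cube as $x+e$. This is a quiet step whenever $\|Dx\|\ge t^{2\gamma}$.

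Call such an $x$ *safe* if its cell contains the closed ball about $x$ of radius $\max_{u\in\mathcal U}\|A^{-1}Bu\|$. This ball meets a layer boundary with probability $\lesssim1/\|Dx\|$, and a grid boundary with probability $\lesssim t^\gamma/\|Dx\|$. So $x$ is unsafe with probability at most $\omega_t(x)$. For some partition, the safe points of $S$ therefore have volume at least (11).

On each cell, $x\mapsto x+A^{-1}B\pi(x+e)$ is a translation that keeps safe points in that cell. It is thus injective and volume preserving on the safe points. Applying $A$ proves the claim.

Define the *loss* and the *gain* by
$$L_t=\int_{\Omega_t}\omega_t,\qquad g_t=V_{t+1}-V_t+L_t\ge0,\qquad g_{t,\tau}=\sum_{j=t-\tau}^{t-1}g_j.$$
Let $\mathcal Q_{t,\tau}\subset\Omega_t$ be the compact set reached from $\Omega_{t-\tau}$ by $\tau$ quiet steps. Iterating (11) gives
$$\operatorname{vol}(\Omega_t\setminus\mathcal Q_{t,\tau})\le g_{t,\tau}.\tag{12}$$

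**Step 3: Gains bound projections.** Write $\operatorname{ar}_\xi E$ for the $(n-1)$-dimensional volume of the orthogonal projection of $E$ along $\xi\ne0$. Suppose $\mathcal D$ is closed, $\mathcal D+[0,1]\xi\subset\mathcal D$, and
$$(\mathcal Q_{t,\tau}\cap\mathcal D)+[0,1]\xi\subset\Omega_t.\tag{13}$$
On each line in direction $\xi$ that meets $\mathcal Q_{t,\tau}\cap\mathcal D$, take the last point of this set. It is followed by a segment of length $\|\xi\|$ in $\Omega_t\setminus\mathcal Q_{t,\tau}$. By (12),
$$\operatorname{ar}_\xi(\mathcal Q_{t,\tau}\cap\mathcal D)\le g_{t,\tau}/\|\xi\|.\tag{14}$$

We verify (13) in two ways. First, it holds for $\tau=1$, $\mathcal D=\mathbb R^n$ and $\|\xi\|=\delta$, by adding a disturbance to the last step. Together with (12), this gives, for every direction $\xi$ and every $\alpha\ge1$,
$$\operatorname{ar}_\xi\mathcal Q_{t,1}\lesssim g_{t-1},\qquad\operatorname{vol}\big(\Omega_t\cap\{|a|\le\alpha\}\big)\lesssim\alpha g_{t-1}.\tag{15}$$

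Second, suppose that $\|Dx\|\ge b\ge2t^{2\gamma}$ along every quiet path of $\tau$ steps that ends in $\mathcal D$ at time $t$. Then (13) holds if there is a sequence with
$$d_{s+1}=Ad_s+w_s,\quad d_0=0,\quad d_\tau=\xi,\quad\|w_s\|\le\delta,\quad\|d_s\|\le t^{-\gamma}b/4.\tag{16}$$
To see this, add any fraction of $d$ to the quiet path and report the *same* estimates, so that the inputs are unchanged. At time $j\le t$, the new state $x_j'$ has $\|Dx_j'\|\ge\frac34\|Dx_j\|$, and the new error is at most $\frac34j^{-\gamma}\|Dx_j\|$. The new path is therefore admissible.

**Step 4: Gains dominate losses.** Put $\tau=\tau_t=2\lceil t^{3\gamma}\rceil$ and $\alpha=t^{(3n+2)\gamma}$. We claim that, whenever $t-\tau_t\ge T$,
$$L_t\le t^{n_1+0.01}+\frac{g_{t,\tau_t}}{4\tau_t}.\tag{17}$$
Cover $\Omega_t$ by three parts.

*Part 1: $\|Dx\|\le\alpha^2$.* By (10), this part has volume $\lesssim t^{n_1}\alpha^{2n}\le t^{n_1+0.008}$.

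*Part 2: $\|Dx\|>\alpha^2$, and either $|a|\le\alpha$ or $x\notin\mathcal Q_{t,\tau}$.* By (12) and (15), this part has volume $\lesssim\alpha g_{t,\tau}$. Its contribution to $L_t$ is $\lesssim t^{2\gamma}\alpha^{-1}g_{t,\tau}=o(1/\tau)\,g_{t,\tau}$.

*Part 3: $\mathcal Q_{t,\tau}\cap\mathcal D$, with $\mathcal D=\{|a|\ge\alpha\}$.* By (9), $|a|$ changes by a bounded amount per step. So paths of $\tau$ steps ending in $\mathcal D$ have $\|Dx\|\gtrsim\alpha$.

The map $(a,v)$ is onto $\mathbb R^2$ for real $\zeta$, and onto $\mathbb C^2$ otherwise. For a small constant $c>0$, we can thus choose $\|w_s\|\le\delta$ with $v(w_s)=0$ and $a(w_s)=\pm c\zeta^{s+1}$. Take the plus sign for $s<\tau/2$ and the minus sign afterwards. Then
$$a(d_s)=c\zeta^s\min(s,\tau-s),\qquad a(\xi)=0,\qquad|v(\xi)|=c\tau^2/4.$$
Moreover, $\|d_s\|\lesssim\tau^n=o(t^{-\gamma}\alpha)$. So (16) holds and (14) applies.

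On any line $x+s\xi$, we have $|v|\gtrsim\tau^2|s-s_0|$ for some $s_0$. On $\Omega_t$, we have $|v|\lesssim t^n$. By (9), the integral of $\omega_t\,ds$ over the part of the line in $\Omega_t$ is $\lesssim t^{2\gamma}\tau^{-2}\log t=o(1/\tau)$. By (14), Part 3 contributes $o(1/\tau)\,g_{t,\tau}$. This proves (17).

There are $\lesssim T^{3\gamma}$ initial times with $t-\tau_t<T$. At these times, $\Omega_t$ lies in a box of volume $\lesssim V_T$ whose sides are at least $T$. Outside a fraction $\lesssim T^{-1/2}$ of this box, $|a|\ge T^{1/2}$. Hence $L_t\lesssim T^{2\gamma-1/2}V_T$, and these losses total at most $V_T/2$.

A given $g_j$ appears in (17) for at most $2\tau_j$ values of $t$, each with $\tau_t\ge\tau_j$. Its total weight is therefore at most $1/2$. Summing over time gives
$$V_t\ge\tfrac12\Gamma_t-t^{n_1+1.01},\qquad\Gamma_t:=V_T+\sum_{j=T}^{t-1}g_j.\tag{18}$$

**Step 5: The gains cannot be small.** Put $\kappa=n_1+1.02$. By (18), it remains to show that $\Gamma_t\ge t^\kappa$ for all $t\ge T$.

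Suppose $N$ is the first time at which this fails. By (10), $N\ge4T$. We then have
$$\sum_{j<N}g_j<N^\kappa,\qquad V_t\gtrsim N^\kappa\quad(N/2\le t<N).\tag{19}$$
We use the Loomis–Whitney inequality [16]: for compact $E\subset\mathbb R^n$, the number $(\operatorname{vol}E)^{n-1}$ is at most the product of the $(n-1)$-dimensional volumes of the projections of $E$ along the $n$ coordinate axes.

*Case A.* By (19), some $t\in[N/2,N)$ has $g_{t-1}\lesssim N^{\kappa-1}$. By (12), $\operatorname{vol}\mathcal Q_{t,1}\gtrsim N^\kappa$. Then (15) and Loomis–Whitney give
$$N^{\kappa(n-1)}\lesssim N^{(\kappa-1)n},$$
that is, $N^n\lesssim N^\kappa$. For large $T$, this contradicts $n\ge n_1+2$.

*Case B.* Now put $\tau=\lceil N^{0.4}\rceil$. Averaging in (19) gives $t_1\in[0.6N,0.8N]$ such that, with $t_2=t_1+10\tau$,
$$g_{t_1-1}+g_{t_2-1}+\tau^{-1}g_{t_2,11\tau}\lesssim N^{\kappa-1}.\tag{20}$$
By (17), the losses between $t_1$ and $t_2$ total $o(N^\kappa)$. By (15), the set $S=\Omega_{t_1}\cap\{|a|\ge2N^{0.9}\}$ has volume $\gtrsim N^\kappa$. Let
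$$\mathcal D_\pm=\{x:|a(x)|\ge N^{0.9},\ \pm v(x)\ge3\tau|a(x)|\}.$$

A point of $S$ either lies in $\mathcal D_+\cup\mathcal D_-$ or has $|v|\le3\tau|a|$. In the latter case, $10\tau$ quiet steps change $a$ by $O(\tau)$ and $v$ by $10\tau a+O(\tau^2)$, so the point lands in $\mathcal D_+\cup\mathcal D_-$. By (11) and (12), there are therefore $t\in\{t_1,t_2\}$ and $\mathcal D\in\{\mathcal D_+,\mathcal D_-\}$ such that
$$E=\mathcal Q_{t,\tau}\cap\mathcal D\quad\text{has volume}\quad\gtrsim N^\kappa.$$
Along any quiet path of $\tau$ steps ending in $\mathcal D$, we have $|v|\ge N^{1.3}$. So we may take $b\gtrsim N^{1.3}$ in (16), which allows $\|d_s\|\lesssim\tau^3$.

Let $f_1,f_2,f_3$ be the first three coordinate vectors of the block, and let $\Delta$ denote the forward difference. For any scalar sequence $p$,
$$d_s=p_sf_1+(\Delta p)_sf_2+(\Delta^2p)_sf_3$$
solves the recursion in (16) with $w_s=(\Delta^3p)_sf_3$.

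Take $p_s=c\tau^3\psi(s/\tau)$, where $\psi$ is smooth and vanishes on $(-\infty,1/2]$. For $y\ge1$, let either $\psi(y)=1$ or $\psi(y)=\pm(y-1)$. For small $c>0$, this gives (16) with
$$\xi=c\tau^3f_1\qquad\text{or}\qquad\xi=\pm c\tau^2f_2.$$
Since $a(f_1)=a(f_2)=v(f_1)=0$, we have $\mathcal D+[0,1]\xi\subset\mathcal D$ for the first vector and for one sign of the second. Thus (14) and (20) yield
$$\operatorname{ar}_{f_1}E\lesssim\tau^{-2}N^{\kappa-1},\qquad\operatorname{ar}_{f_2}E\lesssim\tau^{-1}N^{\kappa-1}.$$
As $E\subset\mathcal Q_{t,1}$, its other projections have volume $\lesssim N^{\kappa-1}$ by (15). Loomis–Whitney gives $N^{n+1.2}\lesssim N^\kappa$. For large $T$, this contradicts $\kappa\le n+1.02$. ∎

### Proof of Proposition 3

Take the solution of Proposition 2, with $T$ to be chosen, and relabel its initial time as $M+1$. We realize its states and errors in a run with $w^2=0$.

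For any $x'$, Brouwer's fixed-point theorem gives a solution of $x=A^{-1}(x'-B\pi(x))$, and $\|x\|\lesssim1+\|x'\|$. Hence some $x_0$ with $\|x_0\|\lesssim T^n$ reaches the prescribed $x_{M+1}$ with zero errors and disturbances. Set $\hat x_0=x_0$, and let the solver be exact for $t\le M$. Then $z_t=z_t^\circ$ at these times.

Put $\nu=T^{-\gamma}$ and $N_t=\|Dx_t\|$, and let $t>M$. We have $Dx_{j+1}=ADx_j+O(1)$, with $A$ invertible and $N_t$ large. So $N_j$ and $N_t$ are comparable for $t-M-1\le j\le t$. Also $\nu N_t\gtrsim1$ and $\|e_j\|\lesssim\nu N_j$. Hence (5) gives
$$\|z_t^*-z_t^\circ\|+\|\hat x_t^*-x_t\|\lesssim\nu N_t.$$

Define $z_t$ by adding to $z_t^*$ the free response with initial state $A^{-M}(x_t+e_t-\hat x_t^*)$. The estimated disturbances are unchanged, so $z_t$ is feasible. Its final state is the prescribed estimate $x_t+e_t$, and
$$\|z_t-z_t^*\|+\|z_t-z_t^\circ\|\lesssim\nu N_t.$$

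The first block of $z_t^0-z_t^*$ therefore equals
$$\theta x_{t-M-1}-x_{t-M}+O(\nu N_t)=-Dx_{t-M-1}+O(\nu N_t).$$
For large $T$, its norm is $\gtrsim N_t$. Consequently,
$$\|z_t-z_t^*\|\le c\,T^{-\gamma}\|z_t^0-z_t^*\|$$
for a constant $c$ independent of $\pi$. Thus (3) holds at all times for some $T\lesssim\phi^{-1/\gamma}$. The resulting run diverges and has $r_0\lesssim\phi^{-n/\gamma}=\phi^{-1000n^3}$. ∎

## References

[1] Y. Yang, C. Manzie, and Y. Pu, "Sub-optimal moving horizon estimation in feedback control of linear constrained systems," arXiv:2304.06216, 2023.

[2] J. D. Schiller and M. A. Müller, "Suboptimal nonlinear moving horizon estimation," arXiv:2108.13750, 2021.

[3] J. D. Schiller, B. Wu, and M. A. Müller, "A simple suboptimal moving horizon estimation scheme with guaranteed robust stability," arXiv:2203.16090, 2022.

[4] M. Gharbi, B. Gharesifard, and C. Ebenbauer, "Anytime proximity moving horizon estimation: Stability and regret," arXiv:2006.14303, 2020.

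[5] A. Alessandri, "Robust moving-horizon estimation for nonlinear systems: From perfect to imperfect optimization," *Automatica*, vol. 175, 112187, 2025.

[6] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294, 2020.

[7] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, pp. 7466–7481, 2023.

[8] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

[9] Y. Yang, E. D. Sontag, and H. J. Sussmann, "Global stabilization of linear discrete-time systems with bounded feedback," *Syst. Control Lett.*, vol. 30, 1997.

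[10] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, 1969.

[11] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," in *Proc. IEEE Conf. Decision and Control*, 1991.

[12] G. Shi and A. Saberi, "On the input-to-state stability (ISS) of a double integrator with saturated linear control laws," in *Proc. American Control Conf.*, pp. 59–61, 2002.

[13] R. Freeman, "Global internal stabilizability does not imply global external stabilizability for small sensor disturbances," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[14] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

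[16] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, pp. 961–962, 1949.
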